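# How a Few Giant Steps Outrun Every Low-Degree Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian multi-index models, the failure of low-degree polynomials is commonly read as evidence that no efficient algorithm can learn, gradient descent included. We show that on staircase targets this inference can be wrong by a super-polynomial factor in the sample size. First, for every $\delta>0$ we exhibit a noisy multi-index model that a two-layer ReLU network learns to vanishing excess error from $d^{1+\delta}$ samples, in a bounded number of large-batch projected gradient steps. On the same model, no estimator of degree $d^{1-\delta}$ improves asymptotically on the zero predictor, even with $\exp(d^{\Omega(1)})$ samples. Second, we identify the mechanism: a stair adds one gradient step, but it multiplies the degree. For fixed link functions and $\Theta(d)$ samples, the $j$-th direction of a chain of stairs requires degree exactly $1+k+\dots+k^{j-1}$, where $k$ is the Hermite rank of a stair in the previously learned direction. Finally, we obtain arbitrarily large polynomial gaps that survive constant noise on both inputs and labels, and we show that no fixed power of $\log d$ is enough degree even for fixed links and finitely many directions. The lower bounds come from a cumulant expansion that is applied one direction at a time and stopped adaptively.

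## 1. Introduction

Two lines of work shape our understanding of feature learning in high dimension. One follows gradient descent and describes what it learns. The other looks for barriers that no efficient algorithm can cross, mostly by proving that polynomials of low degree in the data fail. They meet on *multi-index models*, where $z\sim\mathcal N(0,I_d)$ and

$$\mathbb E[y\mid z]=f^\star(z)=g^\star(\langle u_1,z\rangle,\dots,\langle u_r,z\rangle).$$

On the first side, Dandi et al. (2024) study two-layer networks, which we write as

$$\hat f(z;W,a)=\sum_{i=1}^p a_i\,\sigma(\langle w_i,z\rangle+b_i),\tag{1}$$

trained by a few "giant" steps on batches of size $\Theta(d)$. They show that each step uncovers the directions in which the target is linear once the known directions are fixed. Targets that can be climbed in this way are called staircases.

On the second side, the working hypothesis is that, on natural noisy problems, polynomials of degree $O(\log d)$ are as powerful as polynomial-time algorithms. More generally, degree $D$ should match running time $\exp(D/\operatorname{polylog}d)$ (Hopkins, 2018; Schramm and Wein, 2022; Wein, 2025, Hypotheses 3.1 and 3.2). A few gradient steps, each an average over a large batch, look like an obvious case of an algorithm that polynomials can imitate.

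This paper shows that they are not. A step feeds the current estimate into a nonlinearity, so its natural polynomial imitation uses several copies of the previous polynomial, and the degree is multiplied at every stair. We prove that no other polynomial avoids this multiplication. A short staircase therefore carries a standard network beyond the reach of all estimators of nearly linear degree.

## 2. Summary of main results

Write $x_j=\langle u_j,z\rangle$. We study chains of stairs, or *ladders*,

$$f^\star(z)=c_0\,\psi(x_1)+\sum_{j=1}^{r-1}c_j\,\varphi(x_j)\,\psi(x_{j+1})+c_r\,\varphi(x_r).\tag{2}$$

These are bounded relatives of the example $z_1+z_1z_2+\mathrm{He}_3(z_2)z_3$ of Dandi et al. (2024).

### 2.1 Giant steps against polynomials

Theorem 3 and Corollary 4 treat a ladder built from sines and cosines.

- A randomly initialized ReLU network finds $u_t$ at step $t$. Ridge regression on the second layer then gives vanishing excess error.
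- Low-degree estimators cannot estimate the last direction, predict a new label, or detect whether the dominant term of the target is present.
- The gap is large in both degree and sample size. The network uses $O(1)$ steps and $d^{1+\delta}$ samples, while degree $d^{1-\delta}$ fails with $\exp(d^{\Omega(1)})$ samples.

### 2.2 The price of a stair

Let $\varphi$ and $\psi$ be fixed, with Hermite ranks $k$ and $\ell$.

- With $N$ samples and degree $D$, the squared correlation with any function of $u_j$ is at most
$$C\,ND\,(D/d)^{(\ell+kD^{-1/(j-1)})/2}$$
(Theorem 5). High on the ladder the exponent tends to $(k+\ell)/2$, which is what a stair would cost if no direction were known.
- For $\ell=1$ and $N=\Theta(d)$, the degree needed for $u_j$ is exactly $1+k+\dots+k^{j-1}$ (Theorem 6).
- An arbitrarily large polynomial gap persists under constant input and label noise (Corollary 7).
- For $\ell=2$, a fixed model with $r$ directions is learned in polynomial time from $d\log d$ samples, yet requires degree $(\log d)^{r-1-o(1)}$ (Corollary 8).

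**Other related works —** Staircases and leaps were developed by Abbe et al. (2022, 2023), and single giant steps by Ba et al. (2022) and Damian et al. (2022). Theorem 7 of Dandi et al. (2024) gives weak recovery of general staircases for polynomial activations and a bounded number of steps. Our positive result is restricted to ladders, but it covers ReLU and a growing number of steps, and it gives strong recovery.

Damian et al. (2024, 2025) prove low-degree lower bounds for single- and multi-index models, with matching algorithms. Their multi-index bound concerns one leap at a time, with the earlier directions revealed. Our results do not contradict it. They show that this conditioning is essential: applied to the whole problem, the same criterion can give a wrong answer. Low-degree polynomials are known to match statistical queries for testing against a simple null, under mild conditions (Brennan et al., 2021), and to match message passing in rank-one matrix estimation (Montanari and Wein, 2025; Li, 2026). Yu and Zadik (2026) point to their power in estimation as an important open direction.

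Known failures of the low-degree method use error-correcting codes (Holmgren and Wein, 2021; Buhai et al., 2025), lattice reduction (Zadik et al., 2022), or anti-concentration (Jia and Vijayaraghavan, 2026). Mao (2026) disproves the polynomial-time testing conjecture on graphs, at polylogarithmic degree. Closest in spirit are Koehler and Mossel (2022) and Huang and Mossel (2025), where belief propagation on a deep tree beats polynomials of the leaves. There the information does not survive sufficiently strong noise on the leaves (Janson and Mossel, 2004). We know of no published separation in which a gradient-trained network succeeds with nearly linear sample size while polynomials of nearly linear degree fail with super-polynomially many samples.

## 3. Statement of main theoretical results

### 3.1 Preliminaries

We write $\gamma$ for the standard Gaussian measure and $\|\cdot\|_\gamma$ for its $L^2$ norm. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one.

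**Definition 1 (Hermite rank).** For $\chi:\mathbb R\to\mathbb R$, let $\chi_m=\mathbb E[\chi(x)\mathrm{He}_m(x)]$ with $x\sim\mathcal N(0,1)$. The rank of $\chi$ is the least $m\ge0$ with $\chi_m\neq0$.

For centered functions this is the information exponent of Ben Arous et al. (2021).

**Definition 2 (Degree).** A statistic of $N$ samples has degree at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ samples. A vector has degree at most $D$ if all its coordinates do. A predictor has degree at most $D$ if its value at every test point does.

This class (Brennan et al., 2021; Kunisky, 2025) contains all polynomials of degree $D$. It also allows arbitrary preprocessing of each sample.

### 3.2 Setting and assumptions

**Assumption 1 (Data model).** The directions $u_1,\dots,u_r$ are independent and uniform on $\mathbb S^{d-1}$. The target is (2), with $|\varphi|,|\psi|\le1$ and $\sum_j|c_j|\le1/2$. Given the directions, the samples are i.i.d., with $z\sim\gamma$, $y\in\{\pm1\}$ and $\mathbb E[y\mid z]=f^\star(z)$.

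We measure everything that degree $D$ can extract about the upper part of the ladder by

$$\rho_j(N,D)=\sup_{P,h}\ \operatorname{Corr}\big(P,\ h(u_j,\dots,u_r)\big),$$

where $P$ has degree at most $D$ in $N$ samples and $h$ is square-integrable. The low-degree mean squared error of Schramm and Wein (2022) for any such $h$, for instance an entry of $u_j$ or of $u_ju_j^\top$, is at least $(1-\rho_j^2)\operatorname{Var}h$.

**Assumption 2 (Training procedure).** Let $L$ be an integer with $\log d\le L\le d^{1/120}$, and let $2\le r\le L$. The network is (1) with $\sigma=\mathrm{ReLU}$ and $p=2L^2$. The $w_i^0$ are i.i.d. uniform on the sphere. Neurons come in pairs. The two neurons of a pair share an independent $\mathcal N(0,1)$ bias and have $a_i^0=1/d$ and $-1/d$ respectively. Every batch is fresh and has size $n=dL^{84}$.

1. *First layer.* For $t=0,\dots,r-1$, with $\eta=d^2$,
$$\tilde w_i=w_i^t-\frac{\eta}{2n}\sum_{\nu=1}^n\nabla_{w_i}\big(y^\nu-\hat f(z^\nu;W^t,a^0)\big)^2,\qquad w_i^{t+1}=\frac{\tilde w_i}{\|\tilde w_i\|}.$$
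2. *Second layer.* With $\lambda=L^{-5}$,
$$\hat a=\arg\min_a\ \frac1n\sum_{\nu=1}^n\big(y^\nu-\hat f(z^\nu;W^r,a)\big)^2+\lambda\|a\|^2.$$

This is layer-wise training as in Dandi et al. (2024), with biases, a small initial second layer and a projection on the sphere. It uses at most $2dL^{85}$ samples. We have not tried to optimize the powers of $L$.

### 3.3 Giant steps beat low-degree estimators

**Theorem 3.** *Under Assumptions 1 and 2, let*

$$f^\star(z)=L^{-22}\sin(x_1)+L^{-2}\sum_{j=1}^{r-1}\cos(Lx_j)\sin(x_{j+1})+\tfrac14\cos(Lx_r),\tag{3}$$

*so that $\|f^\star\|_\gamma^2\to1/32$.*

1. *The network learns the directions and the target: in probability,*
$$\min_{1\le t\le r}|\langle w_1^t,u_t\rangle|\to1,\qquad \|\hat f(\cdot\,;W^r,\hat a)-f^\star\|_\gamma\to0.$$
2. *Suppose that $1\le D\le d/L^2$ and*
$$ND\exp\big(-L^2D^{-1/(r-1)}/1600\big)\to0.\tag{4}$$
*Then $\rho_r(N,D)\to0$. Moreover, uniformly over predictors $P$ of degree at most $D$,*
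$$\mathbb E\|P-f^\star\|_\gamma^2\ge\mathbb E\|f^\star\|_\gamma^2-o(1).$$
3. *Let $\mathbb E_0$ refer to the model with the last term of (3) deleted. Under the conditions of part 2, uniformly over statistics $P$ of degree at most $D$,*
$$|\mathbb EP-\mathbb E_0P|\le o(1)\sqrt{\operatorname{Var}_0P}.$$
*In contrast, $w_1^r$ and one more batch distinguish the two models with high probability.*

The last term of (3) is a periodic neuron, of the kind whose hardness is studied by Song et al. (2021). The rest is a perturbation of vanishing size that leads gradient descent to it.

**Corollary 4.** *All conclusions of Theorem 3 hold in the following two cases.*

1. *Fix $\delta\in(0,1/2)$ and take $L=\lfloor d^{\delta/100}\rfloor$, $r=\lceil100/\delta\rceil+1$. Training takes $O(1)$ steps and at most $d^{1+\delta}$ samples, while degree $d^{1-\delta}$ fails for $N\le\exp(d^{\delta/200})$.*
2. *Take $L=r=\lceil\log d\rceil+1$. Training takes $O(\log d)$ steps and $d\operatorname{polylog}d$ samples, while degree $d/L^2$ fails for $N\le d^{\,c\log d}$, where $c>0$ is an absolute constant.*

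Indeed, $D^{-1/(r-1)}$ is at least $d^{-\delta/100}$ in the first case and at least $1/e$ in the second, which gives (4). In the second case the degree is optimal up to logarithmic factors, because $w_1^r$ is itself a function of only $d\operatorname{polylog}d$ samples.

### 3.4 The degree of each stair

We now turn to links that do not depend on the dimension.

**Theorem 5.** *Under Assumption 1, let $c_r=0$, and let $\varphi$ and $\psi$ have ranks at least $k\ge1$ and $\ell\ge1$. For all $N$, all $2\le j\le r$ and all $1\le D\le d$,*

$$\rho_j(N,D)^2\le C_{k,\ell}\,ND\left(\frac Dd\right)^{\left(\ell+kD^{-1/(j-1)}\right)/2}.$$

In the proportional regime the threshold can be found exactly.

**Theorem 6.** *Under Assumption 1, fix $r$ and nonzero $c_0,\dots,c_{r-1}$, and let $c_r=0$. Let $\varphi,\psi$ be fixed Lipschitz functions of ranks $k\ge2$ and $1$, and let $N=\Theta(d)$. For fixed $j\le r$ and $D\ge1$,*

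$$\sup_{\deg v\le D}\frac{\mathbb E\langle v,u_j\rangle}{(\mathbb E\|v\|^2)^{1/2}}=\begin{cases}O(d^{-1/4})&\text{if }D<1+k+\dots+k^{j-1},\\ \Omega(1)&\text{otherwise.}\end{cases}$$

The separation needs neither a growing frequency nor clean inputs.

**Corollary 7.** *Under Assumptions 1 and 2, let $\varphi,\psi$ be fixed with two bounded derivatives. Suppose that $\psi$ has rank $1$ and that $\varphi$ is even, real-analytic and of rank $k\ge4$. Take $r=L=\lceil\log^2d\rceil$, $c_0=L^{-22}$, $c_1=\dots=c_{r-1}=L^{-2}$ and $c_r=0$. Then $|\langle w_1^r,u_r\rangle|\to1$ in probability, using $d\operatorname{polylog}d$ samples. On the other hand, for fixed $\delta\in(0,1)$,*

$$\rho_r(d^A,d^\delta)\to0\qquad\text{whenever } A<(1-\delta)\frac{k+1}2-\delta.$$

*Both statements remain true if labels are flipped independently with a fixed probability below $1/2$, and each input is replaced by $\zeta z+\sqrt{1-\zeta^2}\,z'$, with $z'\sim\gamma$ independent and $\zeta\in(0,1]$ fixed.*

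Finite combinations of $1,\cos x,\cos2x,\dots$ provide such $\varphi$ of arbitrarily large rank. Hence any $A$ and any $\delta<1$ can be reached. For stairs of leap two, a separation occurs with $r$ fixed as well.

**Corollary 8.** *Under Assumption 1, fix $r\ge2$ and take $\varphi=\psi=\frac12(\cos x-e^{-1/2})$, $c_0=\dots=c_{r-1}=1/(2r)$ and $c_r=0$. A polynomial-time algorithm recovers every $u_j$ up to sign, with vanishing error, from $d\log d$ samples. Yet for every fixed $\delta>0$, $\rho_r(N,D)\to0$ when $N\le d\operatorname{polylog}d$ and $D\le(\log d)^{r-1-\delta}$.*

| Links | Directions | Samples for an efficient algorithm | Degree that fails | Samples at which it fails |
|---|---|---|---|---|
| Frequency $d^{\delta/100}$ | $O(1)$ | $d^{1+\delta}$ | $d^{1-\delta}$ | $\exp(d^{\delta/200})$ |
| Frequency $\log d$ | $O(\log d)$ | $\tilde O(d)$ | $\Omega(d/\log^2d)$ | $d^{\,c\log d}$ |
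| Fixed, leap 1, $k$ large | $O(\log^2d)$ | $\tilde O(d)$ | $d^{1-\delta}$ | any given $d^A$ |
| Fixed, leap 2 | fixed $r$ | $d\log d$ | $(\log d)^{r-1-\delta}$ | $d\operatorname{polylog}d$ |

**Table 1.** The algorithm is that of Assumption 2 in the first three rows, and a spectral method in the last.

**Polynomial networks —** Consider any training rule

$$\theta^{t+1}=\sum_{\nu\le N}\Psi_{t,\nu}(\theta^0,\dots,\theta^t;z^\nu,y^\nu)$$

whose updates and final prediction are polynomials of degree at most $q\ge2$ in the parameters, with coefficients having all moments. This covers square-loss gradient descent on polynomial networks of bounded depth and any width, with momentum and batch reuse. Given the initialization, each step takes the degree from $D$ to at most $qD+1$, so the prediction after $T$ steps has degree at most $q^{T+1}$. In case 1 of Corollary 4, such a rule therefore needs $\Omega(\log d/\log q)$ steps to beat the zero predictor in mean square, even with $\exp(d^{\delta/200})$ samples.

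## Conclusion

On a ladder, gradient descent pays for the stairs additively and polynomials pay for them multiplicatively. A low-degree bound for estimation can therefore reflect how many adaptive rounds a problem needs, and not its running time. This happens in rotation-invariant Gaussian models with noisy data. For hierarchical targets, such bounds should be applied conditionally on the structure that can already be learned.

Our results have three limits. The lower bounds use the standard mean-square criterion and do not cover thresholded or normalized polynomials. The null model in Theorem 3 is itself planted, so the testing conjecture of Hopkins (2018), which assumes a product null, is not affected. Finally, the labels are binary. With real-valued labels, a transformation of $y$ may expose upper directions directly.

## Appendix A. Lower bounds on the degree

Write $f^\star=\sum_{l=0}^rc_lF_l$ for the decomposition (2). We let $P$ depend on an independent test point $\xi_0\sim\gamma$, with degree at most $D$ for each $\xi_0$, and set $\|P\|^2=\mathbb EP^2<\infty$.

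### A.1 The mean of a low-degree statistic

Under $\mathbb E_{\rm ref}$, let the labels be uniform signs independent of the inputs. For $f\in L^2(\gamma)$ define

$$Q(f)=\mathbb E_{\rm ref}\Big[P\prod_{\nu=1}^N\big(1+y^\nu f(z^\nu)\big)\ \Big|\ \xi_0\Big].$$

When $|f|\le1/2$, this is the mean of $P$ given $\xi_0$ under the law $\mathbb E_f$ with regression function $f$. For a summand of $P$ that uses a set $S$ of samples, the factors outside $S$ integrate to one. Hence $Q$ is a polynomial of degree at most $D$ in $f$. Its $m$-th derivative is represented by a kernel $\nabla^mQ(f)\in L^2(\gamma^{\otimes(m+1)})$, in variables $\xi_0,\dots,\xi_m$.

The next bound is in the style of Bhattacharyya (1946).

**Lemma 9.** *If $|f|\le1/2$ and $m\le D$, then $\|\nabla^mQ(f)\|^2\le(2ND)^m\,\mathbb E_fP^2$.*

*Proof.* Let $s^\nu=y^\nu/(1+y^\nu f(z^\nu))$. Then $\mathbb E_f[s^\nu\mid z^\nu]=0$ and $\mathbb E_f[(s^\nu)^2\mid z^\nu]=1/(1-f(z^\nu)^2)\le4/3$. Differentiating the product gives, for any kernel $T$,

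$$\langle T,\nabla^mQ(f)\rangle=\mathbb E_f[PS_T],\qquad S_T=\sum_{\nu_1,\dots,\nu_m\text{ distinct}}T(\xi_0,z^{\nu_1},\dots,z^{\nu_m})\prod_{i=1}^ms^{\nu_i}.$$

Terms with different index sets are orthogonal, so

$$\mathbb E_fS_T^2\le\binom Nm(m!)^2(4/3)^m\|T\|^2\le(2ND)^m\|T\|^2.$$

Cauchy–Schwarz concludes the proof. ∎

### A.2 One round of the expansion

The following identity is an operator form of the cumulant expansion of Schramm and Wein (2022). As in Sohn and Wein (2025), we will compare with the second moment under the planted law.

**Lemma 10.** *Let $f_0$ be fixed. Let $X$ be a uniformly bounded random function, and $T$ a random kernel in $\xi_0,\dots,\xi_m$ with $\mathbb E\|T\|<\infty$. Then*

$$\mathbb E\langle T,\nabla^mQ(f_0+X)\rangle=\sum\frac{(-1)^b}{t_0!\cdots t_b!}\,\mathbb E\Big\langle\mathbb E[T\otimes X^{\otimes t_0}]\otimes\bigotimes_{i=1}^b\mathbb E[X^{\otimes t_i}],\ \nabla^{m+t}Q(f_0+X)\Big\rangle.$$

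*The sum is over $b\ge0$, $t_0\ge0$ and $t_1,\dots,t_b\ge1$, with $t=t_0+\dots+t_b\le D-m$.*

*Proof.* By Taylor's formula, the left side is $R(f_0)$, where

$$R=\sum_{t_0\ge0}\frac1{t_0!}\big\langle\mathbb E[T\otimes X^{\otimes t_0}],\nabla^{m+t_0}Q\big\rangle.$$

Let $\mathcal B=\sum_{t\ge1}\langle\mathbb E[X^{\otimes t}],\nabla^t\rangle/t!$. Every scalar polynomial $\tilde R$ satisfies $\mathbb E\tilde R(f_0+X)=((I+\mathcal B)\tilde R)(f_0)$. Since $\mathcal B$ lowers the degree, the sum $\tilde R=\sum_b(-\mathcal B)^bR$ is finite and $(I+\mathcal B)\tilde R=R$. Thus $R(f_0)=\mathbb E\tilde R(f_0+X)$, which is the claim. ∎

### A.3 Descending the ladder

Let $u^{(1)},\dots,u^{(4)}$ be independent copies of $u=(u_1,\dots,u_r)$. For a function $\chi(u,z)$ put

$$K_\chi=\mathbb E_z\prod_{s=1}^4\chi(u^{(s)},z),\qquad\omega(\chi)=\|K_\chi\|_{L^{2D}}^{1/4},\qquad\omega_0(\chi)=\|K_\chi\|_{L^2}^{1/4}.$$

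If $h$ depends only on $u$, then $\omega_0(h)=\|h\|_{L^2}$.

**Proposition 11.** *Under Assumption 1, suppose that $\alpha>0$ and $0<\varepsilon\le1$ satisfy, for all $l$,*

$$\omega(\psi(x_l))\le\alpha,\qquad\omega(\varphi(x_l))\le\varepsilon,\qquad\omega(\varphi(x_l)\psi(x_{l+1}))\le\alpha\varepsilon,\tag{5}$$

*and that $c_r=0$ or $\alpha=1$. For $\beta\ge1$, define*

$$D_1=1,\qquad D_{s+1}=\lfloor\beta D_s\rfloor+1,\qquad q=2\alpha\sqrt{2ND}\,\varepsilon^{1/\beta}.$$

*(a) Let $h$ be either a centered square-integrable function of $u_j,\dots,u_r$, or $h=\langle u_j,\xi_0\rangle$. If $D<D_j$, then*

$$|\mathbb E[hP]|\le\omega_0(h)\,\|P\|\sum_{m=1}^Dq^m.$$

*(b) Let $\mathbb E_0$ refer to the model with $c_r$ replaced by $0$. If $\alpha=1$ and $D<D_r$, then*

$$|\mathbb EP-\mathbb E_0P|\le(\mathbb E_0P^2)^{1/2}\sum_{m=1}^Dq^m.$$

*Proof.* We first prove (a). The *value* of a kernel $T(u;\xi_0,\dots,\xi_m)$ is $\mathbb E_u\langle T,\nabla^mQ(f^\star)\rangle$. Thus $\mathbb E[hP]$ is the value of $h$, with $m=0$. We rewrite it as a linear combination of values in $j$ rounds, which treat the levels $i=j,j-1,\dots,1$ in this order.

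*Step 1: the terms.* At level $i$, condition on $u_1,\dots,u_{i-1}$ and apply Lemma 10 with

$$f_0=\sum_{l<i-1}c_lF_l,\qquad X=\sum_{l\ge i-1}c_lF_l.$$

Then expand each copy of $X$, so that each new variable $\xi_a$ carries one stair $F_l$. There are two cases.

- If $l\ge i$, all of $F_l(\xi_a)$ lies inside one of the inner expectations. We call $\xi_a$ *closed*.
- If $l=i-1$, only $\psi(\langle u_i,\xi_a\rangle)$ lies inside. The factor $\varphi(\langle u_{i-1},\xi_a\rangle)$, absent when $i=1$, comes out. We call $\xi_a$ *open*.

By induction, every kernel after this round has the form

$$T=\prod_{\text{blocks}}M\ \cdot\prod_{a\text{ open}}\varphi(\langle u_{i-1},\xi_a\rangle).\tag{6}$$

Here a *block* is a deterministic function $M=\mathbb E_u\prod_{a\in B}\chi_a(u,\xi_a)$, where each $\chi_a$ is of one of the three types in (5). One block from the first round also contains the factor $h$.

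In the next round, the existing blocks factor out of $\mathbb E[T\otimes X^{\otimes t_0}]$ and the factors $\varphi$ in (6) enter it. The open variables then become closed. Let $m$ be the number of variables other than $\xi_0$, and $m_c$ the number of closed ones. Only terms with $m\le D$ occur.

There are $2^t$ tuples $(t_0,\dots,t_b)$ with sum $t$. Hence the terms that one round produces from a given kernel by adding $t$ variables have total absolute coefficient at most

$$2^t\Big(\sum_l|c_l|\Big)^t\le1.\tag{7}$$

*Step 2: the size of a term.* For the block containing $h$, Fubini's theorem and Hölder's inequality give

$$\|M\|_{L^4}^4=\mathbb E\Big[K_h\prod_{a\in B}K_{\chi_a}\Big]\le\omega_0(h)^4\prod_{a\in B}\omega(\chi_a)^4,$$

since $|B|\le D$. The other blocks satisfy the same bound without $\omega_0(h)$.

A variable appears in one block of the round that created it, and in at most one other block, which belongs to the next round. So the blocks from odd rounds have pairwise disjoint variables, and so do those from even rounds. Cauchy–Schwarz between these two groups gives $\|\prod M\|_{L^2}\le\prod\|M\|_{L^4}$.

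An open variable contributes a factor at most $\alpha$ to this product, and a closed one at most $\alpha\varepsilon$. For a variable carrying $F_r$, this uses $\alpha=1$. Since $|\varphi|\le1$, Lemma 9 bounds the absolute value of the term (6) by

$$\omega_0(h)\,\|P\|\,\big(\alpha\sqrt{2ND}\big)^m\varepsilon^{m_c}.\tag{8}$$

*Step 3: stopping.* After each round, *retire* every term with $m\le\beta m_c$, and expand only the others. The term with $m=0$ vanishes because $\mathbb E_uh=0$.

A term that survives the first round has $m\ge1$. In a later round all earlier variables become closed, so a term survives only if its number of variables exceeds $\beta$ times the previous number. Survivors of round $s$ thus have $m\ge D_s$. Since $D<D_j$, nothing survives round $j$.

By (8), a retired term with $m$ variables is at most $\omega_0(h)\|P\|(q/2)^m$ in absolute value. The numbers of variables added in its successive rounds sum to $m$, and all but possibly the last are positive. There are at most $2^m$ such sequences. By (7), each has total absolute coefficient at most one. Summing over $m$ proves (a).

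For (b), let $f^{(0)}=f^\star-c_rF_r$. Taylor's formula gives

$$\mathbb EP-\mathbb E_0P=\sum_{m=1}^D\frac{c_r^m}{m!}\,\mathbb E_u\Big\langle\prod_{a=1}^m\varphi(\langle u_r,\xi_a\rangle),\ \nabla^mQ(f^{(0)})\Big\rangle.$$

Regard this as a first round that creates $m$ open variables and no block, with coefficient at most one. Continue with the levels $r,r-1,\dots,2$ for the target $f^{(0)}$. Steps 1–3 apply without the factor $\omega_0(h)$, and nothing survives these $r$ rounds. ∎

### A.4 Computing the weights

We use the standard bound $\mathbb P(|\langle u,u'\rangle|>t)\le2e^{-dt^2/2}$ for independent uniform unit vectors. Each $K_\chi$ in (5) involves at most eight independent unit vectors. Let $\mu$ be their largest absolute overlap. When $\mu\le1/14$, their Gram matrix is at least $I/2$.

**Lemma 12.** *(a) If $\varphi=\cos(L\,\cdot)$, $\psi=\sin$ and $D\le d/L^2$, then (5) holds with $\alpha=1$ and $\varepsilon^4=\min(1,9e^{-L^2/784})$.*

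*(b) If $\varphi,\psi$ have ranks at least $k,\ell$ and $D\le d$, then (5) holds with $\alpha=C(D/d)^{\ell/4}$ and $\varepsilon=\min(1,C(D/d)^{k/4})$, where $C\ge1$ depends only on $k,\ell$.*

*Proof.* (a) Always $|K_\chi|\le1$. If $\chi$ contains $\varphi$, the product of its four copies is an average of exponentials $e^{\mathrm i\langle v,z\rangle}$ with unimodular coefficients. Each $v$ is a combination of the unit vectors in which four coefficients equal $\pm L$.

On $\{\mu\le1/14\}$ we get $\|v\|^2\ge2L^2$, so $|K_\chi|\le e^{-L^2}$. The complementary event has probability at most $56e^{-d/392}$. Therefore

$$\|K_\chi\|_{L^{2D}}\le e^{-L^2}+8e^{-d/(784D)}\le9e^{-L^2/784}.$$

(b) We use a classical Gaussian moment estimate (Taqqu, 1977), with a direct proof for bounded functions. Let $g_1,\dots,g_s$, $s\le8$, be bounded by one and have ranks at least $k_1,\dots,k_s$. Put $\Theta(\Sigma)=\mathbb E\prod_ig_i(X_i)$ for $X\sim\mathcal N(0,\Sigma)$ with unit diagonal.

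When the off-diagonal entries are at most $1/14$ in absolute value, differentiating the density shows that $\Theta$ is smooth, with derivatives bounded in terms of their order only. On the density, $\partial/\partial\Sigma_{il}$ acts as $\partial_i\partial_l$. So a derivative of order $t$ at $\Sigma=I$ equals $\prod_i\mathbb E[g_i\mathrm{He}_{t_i}]$ with $\sum_it_i=2t$, and it vanishes if $2t<\sum_ik_i$. Taylor's formula gives $|\Theta|\le C\mu^{\sum_ik_i/2}$. This bound is trivial for $\mu>1/14$.

Thus $|K_\chi|\le C\mu^{2\kappa}$, with $\kappa=\ell$, $k$ and $k+\ell$ for the three types in (5). Since $\|\mu\|_{L^t}\le C\sqrt{t/d}$, we obtain $\omega(\chi)\le C(D/d)^{\kappa/4}$. Together with $\omega(\chi)\le1$, this gives (5). ∎

### A.5 Proofs of the lower bounds

For $j\ge2$ take $\beta=D^{1/(j-1)}$, so that $D_j>\beta^{j-1}=D$. Apply Proposition 11(a) to $P-\mathbb EP$. It gives $\rho_j\le2q$ when $q\le1/2$, and this inequality is trivial otherwise. Hence

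$$\rho_j^2\le4q^2=32\,ND\,\alpha^2\varepsilon^{2/\beta}.\tag{9}$$

**Theorem 5.** Insert Lemma 12(b) in (9).

**Theorem 3, parts 2 and 3.** Take $j=r$. By Lemma 12(a) and (4), $q\to0$, so $\rho_r\to0$. Proposition 11(b), applied to $P-\mathbb E_0P$, gives the inequality in part 3.

For prediction, let $g=\frac14\cos(L\langle u_r,\xi_0\rangle)$. We have $|f^\star(\xi_0)-g|\le2/L$ and $\|\mathbb E_ug\|_{L^2}\le\|\mathbb E_ug\|_{L^4}\le\varepsilon$. Applying the definition of $\rho_r$ at each $\xi_0$ yields

$$|\mathbb E[f^\star(\xi_0)P]|\le(\rho_r+\varepsilon+2/L)\|P\|.$$

Therefore $\mathbb E\|P-f^\star\|_\gamma^2\ge\mathbb E\|f^\star\|_\gamma^2-(\rho_r+\varepsilon+2/L)^2$.

**Theorem 6, first case.** Take $h=\langle u_j,\xi_0\rangle$, $P=\langle v,\xi_0\rangle$ and $\beta=k$. Then $D_j=1+k+\dots+k^{j-1}$, and Lemma 12(b) gives $q=O(d^{-1/4}d^{1/2}d^{-1/4})=O(1)$. By Wick's formula, $K_h$ is a sum of three products of two independent overlaps, so $\omega_0(h)\le(3/d)^{1/4}$. Proposition 11(a) concludes.

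**Corollary 7, lower bound.** Here $D^{-1/(r-1)}\to1$, so Theorem 5 gives

$$\rho_r^2\le d^{A+\delta-(1-\delta)(k+1)/2+o(1)}.$$

For noisy data, replace $P$ by its conditional expectation given the clean samples. This preserves the covariance with $h$ and increases neither the degree nor the variance.

**Corollary 8, lower bound.** With $k=\ell=2$, Theorem 5 gives

$$\rho_r^2\le C\,\frac Nd\,D^2\exp\big(-D^{-1/(r-1)}\log(d/D)\big)\le\operatorname{polylog}(d)\,\exp\big(-\tfrac12(\log d)^{\delta/(r-1)}\big)\to0.\qquad∎$$

## Appendix B. Giant steps on the first layer

### B.1 Climbing an orthonormal ladder

Let $e_1,\dots,e_r$ be orthonormal, write $z_j=\langle e_j,z\rangle$, and set

$$f^\circ=L^{-22}\psi(z_1)+f^+,\qquad f^+=L^{-2}\sum_{j=1}^{r-1}\varphi(z_j)\psi(z_{j+1})+c_r\varphi(z_r),\qquad|c_r|\le1.$$

In this subsection, $\psi$ is fixed, has rank one, and is bounded with two bounded derivatives. The function $\varphi$ is even, has rank at least $4$, and satisfies $|\varphi^{(m)}|\le CL^m$ for $m=0,1,2$.

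Let $\Phi(b)=\mathbb E[\varphi(x)\mathbf 1\{x+b>0\}]$. A bias $b$ is *good* if $|b|\le\sqrt{\log L}$ and $|\Phi(b)|\ge L^{-3}$.

**Proposition 13.** *Run the procedure of Assumption 2 on any data with $z\sim\gamma$, $|y|\le1$ and $\|\mathbb E[y\mid z]-f^\circ\|_\gamma\le d^{-1/3}$. With high probability, every neuron with a good bias satisfies*

$$\|w_i^t-s_{i,t}e_t\|\le L^{-12}\qquad(1\le t\le r).$$

*The signs $s_{i,t}\in\{\pm1\}$ are opposite for the two neurons of a pair.*

*Proof.* For a function $f$ and a neuron with bias $b$, let

$$G_f(w)=\mathbb E\big[f(z)\,z\,\mathbf 1\{\langle w,z\rangle+b>0\}\big].$$

Bessel's inequality gives $\|G_f(w)\|\le\|f\|_\gamma$.

*Step 1: reduction to the population map.* With high probability all $|b_i|\le L$. On this event $\|\hat f\|_{L^4}\le CL^3/d$ throughout first-layer training. The update reads

$$\frac{\tilde w_i}d=\frac{w_i^t}d+\frac{\operatorname{sign}(a_i^0)}n\sum_{\nu=1}^n\big(y^\nu-\hat f(z^\nu)\big)z^\nu\,\mathbf 1\{\langle w_i^t,z^\nu\rangle+b_i>0\}.$$

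Given the past, the batch average has total variance at most $Cd/n=CL^{-84}$. Apply Chebyshev's inequality and a union bound over the $pr\le2L^3$ updates. Since $d^{-1/3}\le L^{-40}$, with high probability every update satisfies

$$\tilde w_i/d=\operatorname{sign}(a_i^0)\,G_{f^\circ}(w_i^t)+O(L^{-40}).\tag{10}$$

From now on, fix a neuron with a good bias and drop the index $i$.

*Step 2: smoothness.* If $R_\tau$ is a planar rotation by the angle $\tau$, then

$$G_f(R_\tau w)=R_\tau\,\mathbb E\big[f(R_\tau z)\,z\,\mathbf 1\{\langle w,z\rangle+b>0\}\big].$$

For $f\in\{f^\circ,f^+\}$, the gradient and Hessian of $f$ are bounded by $CL$ and $CL^2$, and $R_\tau$ moves only two coordinates. By Bessel's inequality, the first and second derivatives of $G_f$ along great circles are at most $CL$ and $CL^2$.

*Step 3: the first update.* By Markov's inequality, with high probability all initial weights have projections of norm at most $d^{-0.4}$ on $\operatorname{span}(e_1,\dots,e_r)$. At a unit vector orthogonal to this span,

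$$G_{f^\circ}=L^{-22}\,\psi_1\,\mathbb P(x+b>0)\,e_1.$$

For a good bias and large $d$, this vector has norm at least $L^{-23}$. By (10) and Step 2,

$$\|w^1-s_1e_1\|\le CL^{-17},\qquad s_1=\operatorname{sign}(a^0\psi_1).\tag{11}$$

*Step 4: the map near a stair.* Let $1\le t<r$ and $s=\pm1$, and let $\gamma_1$ be the Gaussian density on $\mathbb R$. The derivative of $G_{f^+}$ at $se_t$ in a direction $v\perp e_t$ is

$$Jv=\gamma_1(b)\,\mathbb E\big[f^+(z)\,z\,\langle v,z\rangle\ \big|\ sz_t=-b\big].$$

A term of $f^+$ containing $\varphi(z_l)$ with $l\ne t$ contributes neither to $G_{f^+}(se_t)$ nor to $J$, because $\varphi$ is orthogonal to polynomials of degree at most two. Only the stair $\varphi(z_t)\psi(z_{t+1})$ remains. Since $\varphi$ is even and $\psi$ is centered,

$$G_{f^+}(se_t)=L^{-2}\psi_1\Phi(b)\,e_{t+1},$$

$$Jv=L^{-2}\gamma_1(b)\varphi(b)\,\langle v,e_{t+1}\rangle\,\big(-sb\,\psi_1e_t+\psi_2e_{t+1}\big).$$

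Thus $J$ responds only to the error along $e_{t+1}$, and it creates no error along $e_{t+2}$. This is why errors do not accumulate.

*Step 5: induction.* Let $s_t=\operatorname{sign}(a^0\psi_1\Phi(b))$ for $t\ge2$, and $\kappa=L^{-2}|\psi_1\Phi(b)|\ge cL^{-5}$. Put $\Delta_t=\|w^t-s_te_t\|$ and $A_t=|\langle w^t,e_{t+1}\rangle|$, with the convention $e_{r+1}=0$.

The term $L^{-22}\psi(z_1)$ changes $G$ by $O(L^{-22})$. Hence (10) and a Taylor expansion along the great circle from $s_te_t$ to $w^t$ give

$$\tilde w/d=\kappa s_{t+1}e_{t+1}+E_1+E_2,$$

where $\|E_1\|\le CL^{-2}A_t$, $E_1\perp e_{t+2}$, and $\|E_2\|\le C(L^2\Delta_t^2+L^{-22})$.

Suppose that $\Delta_t\le L^{-12}$ and $A_t\le L^{-16}$, which holds for $t=1$ by (11). Then $\|E_1\|\le CL^{-18}$ and $\|E_2\|\le CL^{-22}$. After normalization, $\Delta_{t+1}\le CL^{-13}$ and $A_{t+1}\le CL^{-17}$. The constants do not depend on $t$ or on the neuron, so the induction closes for large $d$. ∎

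### B.2 Recovery of the directions

Let $U=(u_1,\dots,u_r)$, and let $e_1,\dots,e_r$ be the columns of $U(U^\top U)^{-1/2}$. With high probability,

$$\max_j\|u_j-e_j\|\le\|U^\top U-I\|\le Cr\sqrt{\log d/d}.\tag{12}$$

Replacing the $u_j$ by the $e_j$ therefore changes the targets of Theorem 3 and Corollary 7 by $O(L^2\sqrt{\log d/d})=o(d^{-1/3})$ in $L^2(\gamma)$.

**Corollary 7, recovery.** Proposition 13 applies. The function $\Phi$ is analytic and nonzero, so $b_1$ is good with high probability.

Label flips multiply the regression function by a positive constant, which can be absorbed in $\psi$. Input noise applies the Ornstein–Uhlenbeck operator to the regression function. This operator contracts $L^2(\gamma)$ and acts on $f^\circ$ separately in each factor. It preserves rank, parity, analyticity and the derivative bounds. So the same argument covers noisy data. ∎

**Theorem 3, recovery.** Apply Proposition 13 with $\psi=\sin$ and

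$$\varphi(x)=\cos(Lx)-(1-L^2)e^{-L^2/2}-L^2e^{(1-L^2)/2}\cos x.$$

This function is even, with $\varphi_0=\varphi_2=0$. Since $L\ge\log d$, it differs from $\cos(Lx)$ by less than any negative power of $d$.

It remains to locate the good biases. Put $B=\sqrt{\log L}$ and $\varsigma=L^{-5/4}$. Remove from $[-B,B]$ an interval of length $\varsigma/4$ centered at each zero of $\cos(Lb)$. On each remaining piece, $\Phi'=\varphi\gamma_1$ has constant sign and $|\Phi'|\ge cL^{-1/4}L^{-1/2}$. So $|\Phi|<L^{-3}$ only on a subinterval of length $O(L^{-9/4})$. This has two consequences.

- The bad biases in $[-B,B]$ have total length $O(BL\varsigma)=o(1)$. Hence $b_1$ is good with high probability, which with (12) proves the first limit in part 1.
- In every interval of length $\varsigma$ inside $[-B,B]$, at least half of the length consists of good biases.

For the test in part 3, average $y\cos(L\langle w_1^r,z\rangle)$ over a fresh batch. Under (3), $w_1^r$ is within $2L^{-12}$ of $\pm u_r$ with high probability, so the average tends to $1/8$. Under $\mathbb E_0$, the regression function is bounded by $2/L$, so the average tends to $0$. ∎

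## Appendix C. Fitting the second layer

We finish the proof of Theorem 3, part 1.

*Approximation.* Cut $[-B,B]$ into consecutive intervals of length $\varsigma$, discarding any remainder. For each interval, a given pair has a good bias $b$ with $-b$ in that interval with probability at least $c\varsigma L^{-1/2}=cL^{-7/4}$. There are $L^2$ independent pairs and at most $L^2$ intervals. So with high probability every interval contains such a point $-b$.

Choose one of these points in every second interval, and call them knots. Consecutive knots are between $\varsigma$ and $3\varsigma$ apart. Let $\bar g$ be the piecewise linear function that equals $\frac14\cos(Lx)$ at the interior knots and vanishes at and beyond the two extreme knots. Its error is $O(L\varsigma)=o(1)$ on $[-B+1,B-1]$ and at most $1/2$ elsewhere. Hence it is $o(1)$ in $L^2(\gamma)$.

We can write $\bar g(x)=\sum_i\bar a_i\,\sigma(x+b_i)$, where the $\bar a_i$ are the changes of slope at the knots. They satisfy $|\bar a_i|\le1/\varsigma$, and there are at most $B/\varsigma+1$ of them. Thus, for large $d$,

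$$\|\bar a\|_1\le L^3,\qquad\|\bar a\|^2\le L^4.$$

In each chosen pair, give the coefficient to the neuron with $s_{i,r}=1$, and set all other coefficients to zero. By Proposition 13, replacing $z_r$ by $\langle w_i^r,z\rangle$ costs at most $L^3L^{-12}$ in $L^2(\gamma)$. Therefore $\|\hat f(\cdot\,;W^r,\bar a)-f^\star\|_\gamma=o(1)$.

*Estimation.* Let $\mathcal R(a)=\mathbb E(y-\hat f(z;W^r,a))^2$, and let $\hat{\mathcal R}$ be its empirical version on the last batch. Comparison with $a=0$ gives $\|\hat a\|^2\le L^5$.

The difference $\hat{\mathcal R}-\mathcal R$ is a quadratic form in $(1,a)$. Its $(p+1)^2$ coefficients are centered, with variance $O(L^4/n)$. Its supremum over $\|a\|^2\le L^5$ is therefore $O_{\mathbb P}(L^9/\sqrt n)=o_{\mathbb P}(1)$. It follows that

$$\mathcal R(\hat a)\le\mathcal R(\bar a)+\lambda L^4+o_{\mathbb P}(1).$$

Since $\lambda L^4\to0$ and $\mathcal R(a)=\mathbb E(y-f^\star)^2+\|\hat f-f^\star\|_\gamma^2$, the proof is complete. ∎

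## Appendix D. Estimators for a fixed number of directions

By (12), when $r$ and the Lipschitz links are fixed, $f^\star$ is within $o_{\mathbb P}(1)$ in $L^2(\gamma)$ of the same ladder built on $e_1,\dots,e_r$.

### D.1 Proof of Theorem 6, second case

Take the complete $k$-ary tree with $j$ levels. It has $D_j=1+k+\dots+k^{j-1}$ nodes. Give each node its own batch of $n=\lfloor N/D_j\rfloor$ samples. A leaf outputs $\frac1n\sum_\nu y^\nu z^\nu$. An internal node whose children output $v^1,\dots,v^k$ outputs

$$\frac1n\sum_\nu y^\nu H_{k+1}(z^\nu)[v^1,\dots,v^k,\cdot\,].$$

Here $H_m$ is the Hermite tensor, normalized by $H_m(z)[v,\dots,v]=\mathrm{He}_m(\langle v,z\rangle)$ for unit $v$. The output $v$ of the root has degree at most $D_j$.

Given $u$ and the children, an internal output has second moment at most $(k+1)!\,(1+d/n)\prod_i\|v^i\|^2$. The children are independent given $u$, so $\mathbb E\|v\|^2=O(1)$.

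By multilinearity, the means given $u$ at successive levels satisfy

$$\bar v^{\,1}=\mathbb E_z[f^\star z],\qquad\bar v^{\,t+1}=\mathcal C[\bar v^{\,t},\dots,\bar v^{\,t},\cdot\,],\qquad\mathcal C=\mathbb E_z[f^\star H_{k+1}].$$

They are bounded and depend continuously on $f^\star\in L^2(\gamma)$, uniformly in $d$. So it suffices to compute them for the orthonormal ladder. There $\bar v^{\,1}=c_0\psi_1e_1$ and, with $w_l=\langle w,e_l\rangle$,

$$\mathcal C[w,\dots,w]=c_0\psi_{k+1}w_1^{k+1}+(k+1)\varphi_k\psi_1\sum_{l=1}^{r-1}c_lw_l^kw_{l+1}.$$

By induction, $\bar v^{\,t}\in\operatorname{span}(e_1,\dots,e_t)$ and

$$\langle\bar v^{\,t+1},e_{t+1}\rangle=c_t\varphi_k\psi_1\langle\bar v^{\,t},e_t\rangle^k\ne0.$$

Thus $\mathbb E\langle v,u_j\rangle$ has a nonzero limit, and $v$ or $-v$ proves the claim. ∎

### D.2 The algorithm of Corollary 8

Use $r$ batches of size $n=\lfloor d\log d/r\rfloor$. For $t=0,\dots,r-1$, form

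$$M_t=\frac1n\sum_\nu y^\nu\,\varphi(\langle\hat u_t,z^\nu\rangle)\big(z^\nu z^{\nu\top}-I\big),$$

omitting the factor $\varphi$ when $t=0$. Compress $M_t$ to the orthogonal complement of $\hat u_1,\dots,\hat u_t$. Let $\hat u_{t+1}$ be a unit eigenvector for the eigenvalue of largest modulus.

Suppose first that the ladder is orthonormal and that $\hat u_s=\pm e_s$ for $s\le t$. The signs are irrelevant because $\varphi$ is even. The stairs $F_l$ with $l<t$ depend only on the removed coordinates, so they contribute nothing to the compressed mean. Those with $l>t$ are orthogonal to quadratic polynomials in the remaining coordinates, so they contribute nothing either. The compressed mean is therefore

$$c_t\,\psi_2\,\mathbb E[\varphi^2]\ e_{t+1}e_{t+1}^\top\neq0,$$

with the factor $\mathbb E[\varphi^2]$ omitted when $t=0$.

For any $g$, we have $\|\mathbb E[g(z)(zz^\top-I)]\|_{\rm op}\le\sqrt2\|g\|_\gamma$. So $o(1)$ errors in the target and in the earlier estimates change the compressed mean by $o(1)$. The weights $y\varphi$ are bounded, so Bernstein's inequality on a net of the sphere bounds the sampling error by $O_{\mathbb P}(\sqrt{d/n})=o_{\mathbb P}(1)$ in operator norm. The Davis–Kahan theorem and induction over the $r$ stages finish the proof. ∎

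## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*, 2022.
- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. *NeurIPS*, 2022.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22, 2021.
- A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8, 1946.
- M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.
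- R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.
- A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- A. Damian, J. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
- Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. *JMLR*, 25, 2024. arXiv:2305.18270.
- J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. *ITCS*, 2021.
- S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.
- H. Huang, E. Mossel. Optimal low degree hardness for broadcasting on trees. Preprint, 2025.
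- S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Annals of Probability*, 32, 2004.
- H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
- F. Koehler, E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.
- D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. *Annals of Statistics*, 2025.
- Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.
- S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.
- A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probability Theory and Related Fields*, 2025.
- T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022.
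- Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.
- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- M. Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 40, 1977.
- A. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.
- X. Yu, I. Zadik. Stable algorithms lower bounds for estimation. arXiv:2603.22192, 2026.
- I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.
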